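\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\mathsf{clip}}

\title{Per-Example Step Size Search for\\ Differentially Private Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Lipschitz and smooth non-convex losses in $d$ dimensions, an $(\epsilon,\delta)$-differentially private algorithm with $n$ examples can reduce the gradient of the \emph{training} loss to $\tilde O((\sqrt d/(n\epsilon))^{2/3})$. For the \emph{population} loss, the best known bound in high dimension has been $\tilde O(n^{-1/3}+(\sqrt d/(n\epsilon))^{1/2})$. We improve both terms. For $\epsilon\le1$, $\delta\le1/n$ and known problem constants, our polynomial-time algorithm has expected population gradient norm
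\[
\tilde O\Bigl(n^{-2/5}+\bigl(\sqrt d/(n\epsilon)\bigr)^{2/3}\Bigr).
\]
The algorithm extends line search by giving every example its own step size. These step sizes are fitted to a noisier gradient computed from a disjoint block of data. The fit is as cheap to privatize as an average, and a cascade of such fits corrects the bias caused by reusing data. More generally, the cascade privately estimates the population means of $T$ adaptively chosen queries with values in the unit ball of $\R^d$, to root-mean-square error $\alpha$, from $\tilde O(\sqrt T/\alpha^2+\sqrt{Td}/(\alpha\epsilon))$ examples. When privacy is not required, the same method finds a point with expected gradient norm $\alpha$ from $\tilde O(\alpha^{-5/2}+\sqrt d\,\alpha^{-3/2})$ examples. This is below the $\alpha^{-3}$ of variance reduction whenever $d$ is polynomially smaller than $\alpha^{-3}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

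This paper studies the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\;F(w):=\E_{z\sim P}\,f(w;z)
\end{equation}
under differential privacy~\cite{dmns}. The distribution $P$ is unknown, and the algorithm receives $n$ independent examples $D=(z_1,\dots,z_n)$ from it. The loss $f$ need not be convex, so the goal is a point at which the population gradient $\nabla F$ is small. A private gradient method such as DP-SGD~\cite{abadi} makes updates of the form
\[
w_{t+1}=w_t-\eta_t\Bigl(\frac1{|S_t|}\sum_{z\in S_t}\nabla f(w_t;z)+\xi_t\Bigr),
\]
where $S_t\subseteq D$ is a batch, $\eta_t$ is a step size and $\xi_t$ is Gaussian noise.

There are two standard ways to choose the batches, and each has a cost. First, the batches can be disjoint. The gradient estimates are then unbiased, but over $T$ steps each batch holds only $n/T$ examples, and the noise has norm of order $T\sqrt d/(n\epsilon)$. Second, every step can reuse all of $D$. The noise falls to order $\sqrt{Td}/(n\epsilon)$, but $w_t$ now depends on the examples used to estimate $\nabla F(w_t)$. Privacy bounds the resulting bias only by a quantity of order $\epsilon$~\cite{dfhprr,bnsssu}, which says little when $\epsilon$ is a constant. The known rates reflect this choice. Data reuse gives $(\sqrt d/(n\epsilon))^{2/3}$ for the empirical gradient~\cite{arora,tran}, while disjoint batches give $n^{-1/3}+(\sqrt d/(n\epsilon))^{1/2}$ for the population gradient~\cite{arora}.

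Our starting point is the private line search of Chen and Lee~\cite{chenlee}. Their method spends a separate privacy budget on choosing $\eta_t$. When the search fails, it compares its direction with a second noisy gradient from another minibatch. Such a second gradient is useful even when noise dominates its norm. Fitting a step size to it is a projection onto a line, and that projection keeps only one coordinate of the noise.

A single step size cannot repair a biased direction, so we fit one step size per example. Given a block of $N$ examples and a noisy gradient $y$ from another block, we project $y$ onto
\[
K=\Bigl\{\frac1N\sum_{i=1}^N c_i\nabla f(w_t;z_i)\;:\;|c_i-1|\le\gamma\Bigr\},
\]
where $\gamma$ is proportional to the privacy parameter of the block. For gradients of norm at most one, this set has three useful properties. Replacing one example moves the projection by $O(1/N)$, whatever $y$ is. The set passes within $O(1/\sqrt N)$ of $\nabla F(w_t)$ in root mean square, although $w_t$ depends on the block. Finally, its Gaussian width is at most $\gamma$ in every dimension, so the projection removes most of the noise in $y$.

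The block that supplies $y$ can therefore use more noise than the first block, and more noise means less bias. Its own bias is corrected by a third block, and so on. After $O(\log n)$ blocks the remaining bias is negligible.

The paper makes the following contributions. All upper bounds assume $\epsilon\le1$ and $\delta\le1/n$, or the corresponding condition on the R\'enyi budget.
\begin{itemize}
\item We give a private mechanism for $T$ adaptively chosen queries with values in the unit ball of $\R^d$. It estimates their population means to root-mean-square error $\alpha$ from $\tilde O(\sqrt T/\alpha^2+\sqrt{Td}/(\alpha\epsilon))$ examples (Theorem~\ref{thm:cascade}). The first term is the standard bound for \emph{scalar} adaptive queries. Under zero-concentrated privacy, the second term is necessary even for non-adaptive queries (Theorem~\ref{thm:lower}).
\item For Lipschitz and smooth losses with known constants, we obtain expected population gradient norm $\tilde O(n^{-2/5}+(\sqrt d/(n\epsilon))^{2/3})$ in polynomial time (Theorem~\ref{thm:main}). To our knowledge, this is the first population bound that adds only a dimension-free term to the empirical $2/3$ rate.
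\item If only $F$ is smooth, and the per-example gradients are bounded and unbiased, we obtain $\tilde O(n^{-1/3}+(\sqrt d/(n\epsilon))^{1/2})$ (Theorem~\ref{thm:rough}). In~\cite{arora}, this rate requires every individual loss to be smooth.
\end{itemize}
We do not prove that the two optimization rates are optimal. Our algorithm also needs much more computation than a single pass over the data.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the results we use. Section~\ref{sec:alg} states the algorithms and their guarantees. Section~\ref{sec:compare} compares the rates with existing ones, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Without privacy, variance reduction finds an $\alpha$-stationary point of~\eqref{eq:problem} from $O(\alpha^{-3})$ examples~\cite{spider}. Arjevani et al.~\cite{arjevani} prove a matching lower bound under bounded variance and mean-squared smoothness. Their bound counts oracle calls and uses a dimension that grows as $\alpha$ decreases. It does not prevent an algorithm from using fewer examples many times in moderate dimension.

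Private step size selection was studied by Lee and Kifer~\cite{leekifer} and by Chen and Lee~\cite{chenlee}. Gao and Wright~\cite{gaowright} prove convergence guarantees on non-convex empirical losses for a line search based on the sparse vector technique. These methods choose one scalar per iteration. Our search chooses one scalar per example, and its purpose is to correct bias. Our proofs do not use the sparse vector technique.

For convex losses, Bassily et al.~\cite{bftt} showed that the optimal private excess population risk is the private empirical rate plus $O(1/\sqrt n)$. For smooth non-convex losses, the empirical $2/3$ rate is due to Arora et al.~\cite{arora} and Tran and Cutkosky~\cite{tran}. The closest predecessor of our result is the population bound of~\cite{arora}. Second-order stationary points are treated in~\cite{ganesh,liutalwar}. Lowy, Ullman and Wright~\cite{luw} obtain better empirical and population bounds in low dimension by starting from a point chosen by the exponential mechanism. This start needs a bounded set that contains a near-minimizer, and in general it takes time exponential in $d$.

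Dwork et al.~\cite{dfhprr} and Bassily et al.~\cite{bnsssu} established that privacy limits the bias of adaptive queries. The latter paper answers $T$ scalar queries from $\tilde O(\sqrt T/\alpha^2)$ examples, and the factor $\sqrt T$ cannot be avoided over large data domains~\cite{su}. For vector queries, the Gaussian mechanism with $\epsilon\approx\alpha$ needs order $\sqrt{Td}/\alpha^2$ examples. Livni~\cite{livni} proves lower bounds for adaptively chosen gradient queries.

Several of our ingredients are known. Removing Gaussian noise by projection, with an analysis through Gaussian width, is due to Nikolov, Talwar and Zhang~\cite{ntz}. Reweighting a \emph{public} sample to fit private measurements appears in~\cite{pmwpub}. Our generalization argument combines leave-one-out stability~\cite{be} with the exchange and monitor arguments of~\cite{bnsssu}. The dyadic gradient estimator follows~\cite{afkt,arora}, and the descent inequality for normalized steps is as in~\cite{cm}. The new steps are to reweight a sample that is itself private and reused, and to arrange such samples in a cascade of decreasing budgets.

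\section{Preliminaries}\label{sec:prelim}

Two datasets are \emph{neighbors} if one is obtained from the other by replacing one example. We write $\|\cdot\|$ for the Euclidean norm and $\clip(v)=v/\max(1,\|v\|)$. The letter $C$ denotes an absolute constant that may change from line to line. The notation $\tilde O$ hides logarithmic factors. All maps are assumed to be jointly measurable.

\begin{definition}[Differential privacy~\cite{dmns}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

Integrating over level sets shows that every function $\psi$ with values in $[0,b]$ then satisfies
\begin{equation}\label{eq:dpexp}
\E\,\psi(\mathcal M(D))\le e^\epsilon\,\E\,\psi(\mathcal M(D'))+b\delta .
\end{equation}

\begin{definition}[R\'enyi and zero-concentrated privacy~\cite{mironov,bs}]
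A mechanism is $\rho$-zCDP if, for all neighbors $D,D'$ and every $\lambda>1$, the R\'enyi divergence of order $\lambda$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\lambda\rho$.
\end{definition}

\begin{lemma}[Basic properties~\cite{bs}]\label{lem:zcdp}
(a) If a vector statistic changes by at most $s$ in norm between neighbors, then adding $\mathcal N(0,\sigma^2I)$ to it is $s^2/(2\sigma^2)$-zCDP.
(b) A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
(c) If $\mathcal M$ is $\rho$-zCDP and $D,D'$ differ in $k$ examples, then $\mathrm{KL}(\mathcal M(D)\,\|\,\mathcal M(D'))\le\rho k^2$.
\end{lemma}

\begin{lemma}[Composition with adaptive budgets~\cite{fz}]\label{lem:comp}
Suppose that the $t$-th of $T$ mechanisms is $r_t$-zCDP given the earlier outputs, where $r_t$ is determined by those outputs. If $\sum_t r_t\le\rho$ always holds, then the sequence of outputs is $\rho$-zCDP.
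\end{lemma}

We state the upper bounds for zCDP under the standing condition
\begin{equation}\label{eq:standing}
n\ge4,\qquad 0<\rho\le\frac1{16\ln n}.
\end{equation}
For $\epsilon\le1$ and $\delta\le1/n$, the choice $\rho=\epsilon^2/(16\ln(1/\delta))$ satisfies~\eqref{eq:standing}. It gives $(\epsilon,\delta)$-DP by Lemma~\ref{lem:zcdp}(b).

The Euclidean projection $\Pi_K$ onto a compact convex set $K$ satisfies
\begin{equation}\label{eq:vi}
\ip{y-\Pi_K(y)}{x-\Pi_K(y)}\le0\qquad\text{for all }x\in K .
\end{equation}

\begin{definition}[Vector query]
A query is a map $q$ from examples to the unit ball of $\R^d$. Its population mean is $\mu(q)=\E_{z\sim P}\,q(z)$.
\end{definition}

\section{Algorithms}\label{sec:alg}

We first describe the search over step sizes, then the mechanism built from it, and then the optimizer. The proofs appear in the appendices.

\subsection{Noisy Per-Example Step Size Search}

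For a block $S=(z_1,\dots,z_N)$, a query $q$ and a range $\gamma\in[0,1]$, define
\[
K_\gamma(S,q)=\Bigl\{\frac1N\sum_{i=1}^Nc_i\,q(z_i)\;:\;c\in[1-\gamma,1+\gamma]^N\Bigr\}.
\]
Algorithm~\ref{alg:fit} looks for the point of this set that is nearest to a target $y$, and releases the point it finds with noise. The step sizes $c_i$ are never released.

\begin{algorithm}[ht]
\caption{Noisy Per-Example Step Size Search (\textsc{NoisyFit})}\label{alg:fit}
\begin{algorithmic}[1]
\State \textbf{Input}: block $S$ of size $N$, query $q$, target $y\in\R^d$, range $\gamma\in[0,1]$, noise scale $\sigma$
\State $Q\gets$ the $d\times N$ matrix with columns $q(z_i)/N$;\quad $c\gets(1,\dots,1)$
\For{$N^2$ iterations}
\State $c\gets$ the projection of $c-N\,Q^\top(Qc-y)$ onto $[1-\gamma,1+\gamma]^N$
\EndFor
\State $x\gets Qc$
\State \textbf{Output}: $x+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$
\end{algorithmic}
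\end{algorithm}

A small change in a general convex set can move the projection of a distant point by much more than the size of the change. This does not happen for $K_\gamma(S,q)$, because it is a sum of segments, one for each example.

\begin{theorem}\label{thm:fit}
Fix $q$, $y$ and $\gamma\in[0,1]$. Replacing one example of $S$ moves $\Pi_{K_\gamma(S,q)}(y)$ by at most $4/N$. The vector $x$ in Algorithm~\ref{alg:fit} lies within $1/N$ of this projection. Consequently, Algorithm~\ref{alg:fit} is $18/(N\sigma)^2$-zCDP.
\end{theorem}

When $q$ is chosen from $S$ by an $(\epsilon,\delta)$-DP mechanism, its plain average over $S$ can be biased by order $\epsilon$. The next theorem shows that suitable step sizes cancel this bias.

\begin{theorem}\label{thm:cover}
Let $S\sim P^N$, and let the query $q$ be the output of an $(\epsilon,\delta)$-DP mechanism applied to $S$. If $e^\epsilon-1\le\gamma\le1$, then
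\[
\E\,\mathrm{dist}\bigl(\mu(q),K_\gamma(S,q)\bigr)^2\le\frac6N+4\delta .
\]
\end{theorem}

\subsection{A Cascade of Privacy Budgets}\label{sec:cascade}

Theorem~\ref{thm:cover} says that good step sizes exist. To find them, we need a target with less bias than the block itself. Let $m=\lceil\log_4n\rceil$. Take disjoint blocks $S_0,\dots,S_m$ of $D$ at fixed positions, with sizes
\[
n_0=\lfloor n/2\rfloor,\qquad n_1=\dots=n_m=\lfloor n/(2m)\rfloor .
\]
Block $k$ receives a budget and a range given by
\[
\rho_k=4^{-k}\rho,\qquad \gamma_k=4\sqrt{\rho_k\ln n}.
\]
Condition~\eqref{eq:standing} implies $\gamma_k\le2^{-k}$. The same blocks serve every query.

\begin{algorithm}[ht]
\caption{Answering One Query (\textsc{Cascade})}\label{alg:cascade}
\begin{algorithmic}[1]
\State \textbf{Input}: query $q$, budget share $a\in(0,1]$
\State $y_{m+1}\gets0$
\For{$k=m,m-1,\dots,0$}
\State $\sigma_k\gets\sqrt{18}\big/\bigl(n_k\sqrt{\rho_ka}\bigr)$
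\State $y_k\gets\textsc{NoisyFit}(S_k,q,y_{k+1},\gamma_k,\sigma_k)$
\EndFor
\State \textbf{Output}: $y_0$
\end{algorithmic}
\end{algorithm}

The noise in $y_{k+1}$ has norm about $\sigma_{k+1}\sqrt d$, which can be far larger than one. The projection at level $k$ reduces its contribution to the squared error to $O(\gamma_k\sigma_{k+1})$. This product does not depend on $d$, $\rho$ or $k$. Only the noise added at level $0$ reaches the output in full.

An \emph{analyst} submits queries $q_1,\dots,q_T$ with shares $a_1,\dots,a_T>0$ and receives the answers $Y_t=\textsc{Cascade}(q_t,a_t)$. The analyst sees the data only through these answers. Both $q_t$ and $a_t$ may depend on earlier answers, so budgets can be adjusted at run time as in~\cite{leekifer,chenlee}. We require that $\sum_ta_t\le1$ always holds.

\begin{theorem}\label{thm:cascade}
Assume~\eqref{eq:standing}. The following statements hold for every analyst.
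\begin{enumerate}
\item[(a)] The transcript of queries, shares and answers is $\rho$-zCDP.
\item[(b)] If $D\sim P^n$, then for each $t$,
\[
\E\|Y_t-\mu(q_t)\|^2\le C\,\E\Bigl[\frac{\ln^3n}{n\sqrt{a_t}}+\frac d{n^2\rho\,a_t}\Bigr].
\]
\item[(c)] If $D\sim P^n$ and every share equals $1/T$, then
\[
\E\max_{t\le T}\|Y_t-\mu(q_t)\|^2\le C\Bigl(\frac{\sqrt{T\ln(2T)}\,\ln^3n}{n}+\frac{T(d+\ln T)}{n^2\rho}\Bigr).
\]
\end{enumerate}
\end{theorem}

Thus $\tilde O(\sqrt T/\alpha^2+\sqrt{Td/\rho}/\alpha)$ examples suffice for error $\alpha$. The second term is needed even when the queries are fixed in advance. This follows from a standard information argument~\cite{bs}, which we include for completeness.

\begin{theorem}\label{thm:lower}
Let $\rho\le1/16$ and $\alpha\le1/4$. There are a data domain and $T$ fixed queries with the following property. If a $\rho$-zCDP mechanism satisfies $\E\|Y_t-\mu(q_t)\|^2\le\alpha^2$ for every $t$ and every $P$, then $n\ge\sqrt{Td/\rho}\,/(9\alpha)$.
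\end{theorem}

When $d\ge\rho/\alpha^2$, the second term dominates. In that range, and under~\eqref{eq:standing}, the cascade is optimal among $\rho$-zCDP mechanisms up to logarithmic factors.

\subsection{Private Gradient Descent with Per-Example Step Sizes}

We now apply the cascade to problem~\eqref{eq:problem}.

\begin{assumption}\label{ass:smooth}
For every $z$, the loss $f(\cdot\,;z)$ is differentiable, $\|\nabla f(\cdot\,;z)\|\le G$, and $\nabla f(\cdot\,;z)$ is $L$-Lipschitz. The function $F$ is finite, and $F(w_0)-\inf F\le\Delta$. The point $w_0$ and the positive numbers $G,L,\Delta$ are given to the algorithm.
\end{assumption}

Like other variance-reduced methods, Algorithm~\ref{alg:main} queries differences of gradients, which are small at nearby points. The errors of \textsc{Cascade} need not have mean zero, so a long chain of differences could accumulate too much error. We therefore build each estimate from at most one difference at each dyadic scale.

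Define the \emph{level} $j(t)$ of an iteration as follows. If $2^m$ divides $t$, then $j(t)=0$. Otherwise, $j(t)$ is the number $j\in\{1,\dots,m\}$ for which $2^{m-j}$ is the largest power of two dividing $t$.

\begin{algorithm}[ht]
\caption{Private Gradient Descent with Per-Example Step Sizes (\textsc{DP-FitGD})}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: dataset $D$, start $w_0$, constants $G$ and $L$, budget $\rho$, number of epochs $R$
\State Form the blocks of Section~\ref{sec:cascade};\quad $T\gets2^mR$;\quad $\eta\gets2^{-m}G/L$
\For{$t=0,1,\dots,T-1$}
\State $j\gets j(t)$;\quad $G_j\gets2^{-j}G$;\quad $a_t\gets2^{-3j/2}/(4R)$
\If{$j=0$}
\State $q_t(z)\gets\clip\bigl(\nabla f(w_t;z)/G\bigr)$
\State $g_t\gets G\cdot\textsc{Cascade}(q_t,a_t)$
\Else
\State $t'\gets t-2^{m-j}$
\State $q_t(z)\gets\clip\bigl((\nabla f(w_t;z)-\nabla f(w_{t'};z))/G_j\bigr)$
\State $g_t\gets g_{t'}+G_j\cdot\textsc{Cascade}(q_t,a_t)$
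\EndIf
\State $w_{t+1}\gets w_t-\eta\,g_t/\|g_t\|$ \Comment{no move if $g_t=0$}
\EndFor
\State \textbf{Output}: $\hat w$, drawn uniformly from $w_0,\dots,w_{T-1}$
\end{algorithmic}
\end{algorithm}

The guarantees are expressed through
\begin{equation}\label{eq:AB}
\kappa=\frac{\Delta L}{G^2},\qquad A=\frac{\ln^3n}{n},\qquad B=\frac d{n^2\rho}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:standing}. Algorithm~\ref{alg:main} is $\rho$-zCDP for every differentiable loss. Suppose also that Assumption~\ref{ass:smooth} holds, that $D\sim P^n$, and that $R=\lceil\min\{(\kappa^2/A)^{2/5},(\kappa^2/B)^{1/3}\}\rceil$. Then
\[
\E\|\nabla F(\hat w)\|\le C\,G\Bigl(\kappa^{1/5}A^{2/5}+(\kappa B)^{1/3}+A^{1/2}+B^{1/2}\Bigr).
\]
The algorithm makes at most $2R\sqrt n$ iterations. Each uses at most $2n$ gradient evaluations and $O(n^3d)$ further arithmetic operations.
\end{theorem}

For example, take $G=L=\Delta=1$, $\epsilon\le1$, $\delta\le1/n$ and $\rho=\epsilon^2/(16\ln(1/\delta))$. Since $\|\nabla F\|\le1$ everywhere, the last two terms can be dropped. We obtain an $(\epsilon,\delta)$-DP algorithm with
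\begin{equation}\label{eq:headline}
\E\|\nabla F(\hat w)\|\le C\Bigl(\frac{\ln^3n}{n}\Bigr)^{2/5}+C\Bigl(\frac{\sqrt{d\ln(1/\delta)}}{n\epsilon}\Bigr)^{2/3}.
\end{equation}

\subsection{Non-Smooth Per-Example Losses}

A loss such as the hinge loss is not smooth, although its population average can be. Gradient differences need not be small in this case, but the cascade still applies to the gradients themselves.

\begin{assumption}\label{ass:rough}
The gradient $\nabla F$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$. The algorithm can evaluate a map $h$ with $\|h(w;z)\|\le G$ and $\E_{z\sim P}\,h(w;z)=\nabla F(w)$ for all $w$. The point $w_0$ and the positive numbers $G,L,\Delta$ are given.
\end{assumption}

\begin{theorem}\label{thm:rough}
Assume~\eqref{eq:standing}, and use the notation~\eqref{eq:AB}. Set
\[
T=\bigl\lceil\min\{(\kappa/A)^{2/3},(\kappa/B)^{1/2}\}\bigr\rceil,\qquad \eta=\sqrt{\Delta/(LT)} .
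\]
Make $T$ updates $w_{t+1}=w_t-\eta g_t/\|g_t\|$ with $g_t=G\cdot\textsc{Cascade}(\clip(h(w_t;\cdot)/G),1/T)$, and draw $\hat w$ uniformly from $w_0,\dots,w_{T-1}$. This algorithm is $\rho$-zCDP. If Assumption~\ref{ass:rough} holds and $D\sim P^n$, then
\[
\E\|\nabla F(\hat w)\|\le C\,G\Bigl(\kappa^{1/6}A^{1/3}+(\kappa B)^{1/4}+A^{1/2}+B^{1/2}\Bigr).
\]
\end{theorem}

\section{Comparison with Baselines}\label{sec:compare}

Our comparison is between proved guarantees, and we report no experiments. Table~\ref{tab:rates} lists the rates for $G=L=\Delta=1$, with logarithmic factors omitted here and below.

\begin{table}[ht]
\centering
\caption{Gradient norm bounds, with $u=\sqrt d/(n\epsilon)$.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Method & Gradient & Smoothness & Bound\\
\midrule
Non-private variance reduction~\cite{spider} & population & each $f$ & $n^{-1/3}$\\
Private, reused data~\cite{arora,tran} & empirical & each $f$ & $u^{2/3}$\\
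Private, single pass~\cite{arora} & population & each $f$ & $n^{-1/3}+u^{1/2}$\\
Theorem~\ref{thm:main} & population & each $f$ & $n^{-2/5}+u^{2/3}$\\
Theorem~\ref{thm:rough} & population & $F$ only & $n^{-1/3}+u^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{High dimension.}
When $d\ge n^{4/5}\epsilon^2$, the second term of~\eqref{eq:headline} dominates, and the population bound equals the empirical bound of~\cite{arora,tran}. The rate $n^{-1/3}$ of non-private variance reduction is reached for all $d\le n\epsilon^2$. The single-pass bound reaches it only for $d\le n^{2/3}\epsilon^2$. For instance, at $d=n$ and $\epsilon=1$ the guarantee improves from $n^{-1/4}$ to $n^{-1/3}$.

\paragraph{Low dimension.}
Other bounds can be smaller when $d$ is small. Uniform convergence adds a term of order $\sqrt{d/n}$ to an empirical guarantee, and this is below $n^{-2/5}$ when $d<n^{1/5}$. The warm start of~\cite{luw} also helps in low dimension, under its additional assumption and running time.

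\paragraph{No privacy requirement.}
With $\rho=1/(16\ln n)$, Theorem~\ref{thm:main} gives $\E\|\nabla F(\hat w)\|\le\alpha$ from $\tilde O(\alpha^{-5/2}+\sqrt d\,\alpha^{-3/2})$ examples. At $d=\alpha^{-2}$ this is $\alpha^{-5/2}$. Variance reduction uses $\alpha^{-3}$ examples there, and uniform convergence asks for $\alpha^{-4}$.

\section{Conclusions}\label{sec:concl}

We extended step size search from one scalar per iteration to one scalar per example. The resulting fit has the sensitivity of an average, and it can cancel the bias of a reused sample. A cascade of fits makes the costs of privacy and of generalization additive for adaptive vector queries. For Lipschitz and smooth losses with known constants, this carries the empirical $2/3$ rate over to the population, at an additive cost of $\tilde O(n^{-2/5})$.

We leave open whether that cost can be reduced to $n^{-1/2}$, and whether the same rate is attainable in nearly linear time. It would also be useful to choose the global step size by a private line search, so that $L$ need not be known.

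\appendix

\section{Proof of Theorem~\ref{thm:fit}}

We begin with a fact about projections onto sums of sets.

\begin{lemma}\label{lem:sum}
Let $H,J,J'$ be nonempty compact convex sets. For every $y$,
\[
\|\Pi_{H+J}(y)-\Pi_{H+J'}(y)\|\le\max_{v\in J,\;v'\in J'}\|v-v'\| .
\]
\end{lemma}

\begin{proof}
Write the two projections as $p=b+v$ and $p'=b'+v'$, with $b,b'\in H$, $v\in J$ and $v'\in J'$. The point $b'+v$ lies in $H+J$, and $b+v'$ lies in $H+J'$. By~\eqref{eq:vi},
\[
\ip{y-p}{b'-b}\le0,\qquad\ip{y-p'}{b-b'}\le0 .
\]
Adding these gives $\ip{p'-p}{b'-b}\le0$. Hence $\|p'-p\|^2\le\ip{p'-p}{v'-v}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
The set $K=K_\gamma(S,q)$ is the sum of the segments $\{c\,q(z_i)/N:|c-1|\le\gamma\}$. Each segment lies in the ball of radius $2/N$ about the origin. Replacing one example changes one segment, so Lemma~\ref{lem:sum} gives the bound $4/N$.

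The loop in Algorithm~\ref{alg:fit} is projected gradient descent on $\ell(c)=\frac12\|Qc-y\|^2$ over a box. The gradient of $\ell$ is $(1/N)$-Lipschitz, because the squared Frobenius norm of $Q$ is at most $1/N$. A minimizer $c^*$ lies at squared distance at most $N$ from the starting point.

For a convex function with a $\theta$-Lipschitz gradient, $M$ projected gradient steps of size $1/\theta$ from $c^0$ leave a gap of at most $\theta\|c^0-c^*\|^2/(2M)$~\cite[Theorem 3.1]{bt}. Here this gives $\ell(c)-\ell(c^*)\le1/(2N^2)$. Put $p=Qc^*=\Pi_K(y)$. By~\eqref{eq:vi},
\[
\ell(c)-\ell(c^*)=\tfrac12\|x-p\|^2+\ip{p-y}{x-p}\ge\tfrac12\|x-p\|^2 ,
\]
so $\|x-p\|\le1/N$. Therefore $x$ changes by at most $6/N$ between neighbors. Lemma~\ref{lem:zcdp}(a) gives the privacy bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}

\begin{proof}
Let $\mathcal M$ be the mechanism, so that $q=\mathcal M(S)$. Write $\mu=\mu(q)$, $K=K_\gamma(S,q)$ and $u=\mu-\Pi_K(\mu)$. Our goal is to bound $\E\|u\|^2$.

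Put $\varphi(s)=s+\gamma|s|$. Maximizing over each $c_i$ separately gives
\[
\max_{x\in K}\ip ux=\frac1N\sum_{i=1}^N\varphi\bigl(\ip u{q(z_i)}\bigr).
\]
By~\eqref{eq:vi}, this maximum is attained at $\Pi_K(\mu)=\mu-u$. Hence
\begin{equation}\label{eq:dual}
\|u\|^2=\frac1N\sum_{i=1}^N\Bigl[\ip u\mu-\varphi\bigl(\ip u{q(z_i)}\bigr)\Bigr].
\end{equation}

Let $K_{-i}$ be the sum of all the segments of $K$ except the $i$-th, keeping the factor $1/N$. Set $u_i=\mu-\Pi_{K_{-i}}(\mu)$. This vector is a function of $q$ and of the examples $S_{-i}$ other than $z_i$. Lemma~\ref{lem:sum} with $J'=\{0\}$ gives $\|u-u_i\|\le2/N$. Also $\|u_i\|\le2$, because $\|\mu\|\le1$ and $K_{-i}$ contains a point of norm at most one.

Each bracket in~\eqref{eq:dual} is $3$-Lipschitz in $u$. With $X_i=\ip{u_i}{q(z_i)}\in[-2,2]$, we obtain
\begin{equation}\label{eq:loo}
\|u\|^2\le\frac6N+\frac1N\sum_{i=1}^N\bigl[\ip{u_i}\mu-\varphi(X_i)\bigr].
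\end{equation}

Fix $i$. Draw an independent example $z'\sim P$ and put $X_i'=\ip{u_i}{q(z')}$. Then $\E X_i'=\E\ip{u_i}\mu$. Let $S'$ be $S$ with $z_i$ replaced by $z'$. For fixed $S$ and $z'$, define a function of a query $r$ by
\[
\psi(r)=\ip{u_i(r,S_{-i})}{r(z_i)} .
\]
Then $X_i=\psi(\mathcal M(S))$. Exchanging the identically distributed examples $z_i$ and $z'$ shows that $\psi(\mathcal M(S'))$ has the same unconditional law as $X_i'$.

Apply~\eqref{eq:dpexp} to the positive and negative parts of $\psi$, and average over $S$ and $z'$. This gives
\[
\E(X_i')_+\le e^\epsilon\,\E(X_i)_++2\delta,\qquad
\E(X_i)_-\le e^\epsilon\,\E(X_i')_-+2\delta .
\]
We have $1+\gamma\ge e^\epsilon$ and $1-\gamma\le2-e^\epsilon\le e^{-\epsilon}$. Therefore
\begin{align*}
\E\varphi(X_i)&=(1+\gamma)\,\E(X_i)_+-(1-\gamma)\,\E(X_i)_-\\
&\ge e^\epsilon\,\E(X_i)_+-e^{-\epsilon}\,\E(X_i)_-\\
&\ge\E X_i'-4\delta=\E\ip{u_i}\mu-4\delta .
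\end{align*}
Taking expectations in~\eqref{eq:loo} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:cascade}}

\begin{proof}
Since $n\ge2m$, every block has size $n_k\ge n/(4m)$, and $n_0\ge n/4$.

\medskip\noindent\emph{Step 1: privacy of each block.}
Fix $k$, and hold the other blocks fixed. Condition also on the analyst's randomness and on the standard Gaussian vectors that generate the noise at the other levels. The block $S_k$ is read once per query, by one call to \textsc{NoisyFit}. The query, share and target of that call are then functions of the earlier outputs at level $k$.

By Theorem~\ref{thm:fit} and the choice of $\sigma_k$, the call for query $t$ is $a_t\rho_k$-zCDP. By Lemma~\ref{lem:comp}, the outputs at level $k$ are jointly $\rho_k$-zCDP in $S_k$. The transcript is a post-processing of these outputs and of the randomness on which we conditioned. That randomness is independent of $S_k$, so the transcript is $\rho_k$-zCDP in $S_k$.

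Neighboring datasets differ in at most one block, and $\rho_k\le\rho$. This proves (a).

\medskip\noindent\emph{Step 2: each set nearly contains the mean.}
Let $\tau\in\{1,\dots,T\}$ be any index determined by the transcript and $P$. For the rest of the proof, all quantities refer to query $\tau$ unless another index is shown. Write
\[
\mu=\mu(q_\tau),\qquad K_k=K_{\gamma_k}(S_k,q_\tau),\qquad p_k=\Pi_{K_k}(\mu),\qquad y_k=x_k+\xi_k,
\]
where $x_k$ and $\xi_k$ are the fit and the noise at level $k$. For a random vector $V$, let $\|V\|_*=(\E\|V\|^2)^{1/2}$. Put $\beta=\sqrt{40m/n}$.

Regard the other blocks as internal randomness. By Step 1 and Lemma~\ref{lem:zcdp}(b), the map $S_k\mapsto q_\tau$ is $(\epsilon_k,1/n)$-DP with
\[
\epsilon_k=\rho_k+2\sqrt{\rho_k\ln n}\le\tfrac94\sqrt{\rho_k\ln n}\le\tfrac9{16}.
\]
On $[0,9/16]$ we have $e^x-1\le3x/2$, so $e^{\epsilon_k}-1\le\gamma_k\le1$. Theorem~\ref{thm:cover} now gives
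\begin{equation}\label{eq:near}
\|\mu-p_k\|_*\le\sqrt{10/n_k}\le\beta\qquad(0\le k\le m).
\end{equation}

\medskip\noindent\emph{Step 3: the error along the cascade.}
Let $\bar x_k=\Pi_{K_k}(y_{k+1})$ and $e_k=\|x_k-\mu\|_*$. By Theorem~\ref{thm:fit}, $\|x_k-\bar x_k\|\le1/n_k\le\beta$. The set $K_m$ has diameter at most $2\gamma_m\le2/\sqrt n\le\beta$. Together with~\eqref{eq:near}, this gives $e_m\le3\beta$.

For $k<m$, inequality~\eqref{eq:vi} yields
\begin{align*}
\|\bar x_k-p_k\|^2&\le\ip{y_{k+1}-p_k}{\bar x_k-p_k}\\
&\le\tfrac12\|x_{k+1}-p_k\|^2+\tfrac12\|\bar x_k-p_k\|^2+\ip{\xi_{k+1}}{\bar x_k-p_k}.
\end{align*}
Both $\bar x_k$ and $p_k$ lie in $K_k$, so their step sizes differ by at most $2\gamma_k$ for each example. Hence
\[
\|\bar x_k-p_k\|^2\le\|x_{k+1}-p_k\|^2+W_k,\qquad
W_k:=\frac{4\gamma_k}{n_k}\sum_{z\in S_k}\bigl|\ip{\xi_{k+1}}{q_\tau(z)}\bigr| .
\]
Let $s=\max_{k<m}\E W_k$. Taking expectations and using~\eqref{eq:near} twice, we find
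\[
e_k\le\sqrt{(e_{k+1}+\beta)^2+s}+2\beta .
\]
For $b,b'\ge0$ we have $\sqrt{(b+b')^2+s}\le\sqrt{b^2+s}+b'$. Downward induction on $k$ therefore gives
\[
e_k\le\sqrt{(m-k)s}+3\beta(m-k+1).
\]
In particular, $e_0\le\sqrt{ms}+6m\beta$. Since $Y_\tau=x_0+\xi_0$, it follows that
\begin{equation}\label{eq:master}
\E\|Y_\tau-\mu(q_\tau)\|^2\le C\Bigl(ms+\frac{m^3}n+\E\|\xi_0\|^2\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: the noise terms.}
Write $\xi_{k,t}$ and $\sigma_{k,t}$ for the noise and its scale at level $k$ of query $t$. Because $\rho_{k+1}=\rho_k/4$,
\begin{equation}\label{eq:scales}
\gamma_k\sigma_{k+1,t}=\frac{8\sqrt{18\ln n}}{n_{k+1}\sqrt{a_t}}\le\frac{136\,m\sqrt{\ln n}}{n\sqrt{a_t}},
\qquad
\sigma_{0,t}^2\le\frac{288}{n^2\rho\,a_t}.
\end{equation}
Given $D$, $q_t$ and $a_t$, the vector $\xi_{k,t}$ has law $\mathcal N(0,\sigma_{k,t}^2I)$.

For (b), take $\tau=t$. For each $z\in S_k$, the conditional mean of $|\ip{\xi_{k+1,t}}{q_t(z)}|$ is at most $\sigma_{k+1,t}$. Thus
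\[
\E W_k\le4\,\E[\gamma_k\sigma_{k+1,t}],\qquad \E\|\xi_0\|^2=d\,\E\sigma_{0,t}^2 .
\]
Substitute these bounds and~\eqref{eq:scales} into~\eqref{eq:master}. Since $m\le C\ln n$ and $a_t\le1$, we obtain (b).

For (c), let $\tau$ be the first index that maximizes $\|Y_t-\mu(q_t)\|$. The scales $\sigma_k$ are now constants. For each position in $S_k$, with $z$ the example there, the $T$ variables $\ip{\xi_{k+1,t}}{q_t(z)}$ are sub-Gaussian with variance proxy $\sigma_{k+1}^2$. The usual maximal inequality, which needs no independence, gives
\[
\E W_k\le4\gamma_k\sigma_{k+1}\sqrt{2\ln(2T)} .
\]
Moreover, $\E\exp(\|\xi_{0,t}\|^2/(4\sigma_0^2))=2^{d/2}$. By Jensen's inequality,
\[
\E\max_t\|\xi_{0,t}\|^2\le4\sigma_0^2\ln\bigl(T\,2^{d/2}\bigr)\le\sigma_0^2(2d+4\ln T).
\]
Substituting these bounds into~\eqref{eq:master}, and using~\eqref{eq:scales} with $a_t=1/T$, proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

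\begin{proof}
Take the domain $\{0\}\cup\{-1,1\}^{Td}\subset\R^{Td}$. Let $q_t(z)$ be the $t$-th group of $d$ coordinates of $z$, divided by $\sqrt d$. Draw $\theta$ uniformly from $\{-1,1\}^{Td}$. Let $P$ put mass $p=4\alpha$ on $\theta$ and the rest on $0$. Write $Y=(Y_1,\dots,Y_T)=\mathcal M(D)$.

Estimate each coordinate of $\theta$ by the sign of the corresponding coordinate of $Y$. A wrong sign adds at least $p^2/d$ to the squared error of its query. The average probability of a wrong sign is therefore at most $\alpha^2/p^2=1/16$. Let $H$ denote binary entropy in nats. Independence of the coordinates, Fano's inequality and concavity of $H$ give
\[
I(\theta;Y)\ge Td\bigl(\ln2-H(1/16)\bigr)\ge0.45\,Td .
\]

Let $D_0$ be the all-zero dataset, and let $k\sim\mathrm{Bin}(n,p)$ be the number of nonzero examples in $D$. By convexity of KL divergence and Lemma~\ref{lem:zcdp}(c),
\[
I(\theta;Y)\le\E\,\mathrm{KL}\bigl(\mathcal M(D)\,\|\,\mathcal M(D_0)\bigr)\le\rho\,\E k^2\le\rho\,(pn+p^2n^2).
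\]
Since $0.45\,Td/\rho>2$, we must have $pn>1$. Then $2p^2n^2\ge0.45\,Td/\rho$, which implies $n\ge\sqrt{Td/\rho}\,/(9\alpha)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:rough}}

Both proofs use the following inequality for normalized steps.

\begin{lemma}\label{lem:descent}
Suppose that $\nabla F$ is $L$-Lipschitz and $F(w_0)-\inf F\le\Delta$. Let $w_{t+1}=w_t-\eta v_t$, where $v_t=g_t/\|g_t\|$, or $v_t=0$ if $g_t=0$. If $\hat w$ is uniform on $w_0,\dots,w_{T-1}$, then
\[
\E\|\nabla F(\hat w)\|\le\frac\Delta{\eta T}+\frac{L\eta}2+2\max_{t<T}\E\|g_t-\nabla F(w_t)\| .
\]
\end{lemma}

\begin{proof}
Put $r_t=g_t-\nabla F(w_t)$. Then
\[
\ip{\nabla F(w_t)}{v_t}\ge\|g_t\|-\|r_t\|\ge\|\nabla F(w_t)\|-2\|r_t\| .
\]
By smoothness, $F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|r_t\|+L\eta^2/2$. Sum over $t$, divide by $\eta T$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
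At most $2^jR$ iterations have level $j$. Hence
\[
\sum_ta_t\le\frac14\sum_{j\ge0}2^{-j/2}<1 .
\]
Every query is clipped to the unit ball and depends on the data only through earlier answers. Algorithm~\ref{alg:main} is thus an analyst in the sense of Section~\ref{sec:cascade}, and Theorem~\ref{thm:cascade}(a) gives privacy.

Under Assumption~\ref{ass:smooth}, dominated convergence gives $\nabla F(w)=\E_z\nabla f(w;z)$, and $\nabla F$ is $L$-Lipschitz. Clipping never changes a query. This is immediate at level $0$. At level $j\ge1$ it follows from
\[
\|\nabla f(w_t;z)-\nabla f(w_{t'};z)\|\le L\,\eta\,2^{m-j}=G_j .
\]

Let $Y_t$ be the answer to $q_t$, and put $r_t=g_t-\nabla F(w_t)$. At level $0$ we have $r_t=G(Y_t-\mu(q_t))$. At level $j\ge1$ we have $r_t=r_{t'}+G_j(Y_t-\mu(q_t))$. The index $t'$ is divisible by $2^{m-j+1}$, so its level is smaller than $j$. Unrolling the recursion expresses $r_t$ as a sum with at most one term from each level. The indices in this sum do not depend on the data, so Theorem~\ref{thm:cascade}(b) gives
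\begin{align*}
\E\|r_t\|&\le C\,G\sum_{j=0}^m2^{-j}\Bigl(2^{3j/8}A^{1/2}R^{1/4}+2^{3j/4}(BR)^{1/2}\Bigr)\\
&\le C\,G\Bigl(A^{1/2}R^{1/4}+(BR)^{1/2}\Bigr).
\end{align*}

We have $\Delta/(\eta T)=G\kappa/R$ and $L\eta=2^{-m}G\le G/\sqrt n\le GA^{1/2}$. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:tradeoff}
\E\|\nabla F(\hat w)\|\le C\,G\Bigl(\frac\kappa R+A^{1/2}R^{1/4}+(BR)^{1/2}\Bigr).
\end{equation}
Let $R_1=(\kappa^2/A)^{2/5}$ and $R_2=(\kappa^2/B)^{1/3}$. These numbers satisfy
\[
\kappa/R_1=A^{1/2}R_1^{1/4}=\kappa^{1/5}A^{2/5},\qquad \kappa/R_2=(BR_2)^{1/2}=(\kappa B)^{1/3}.
\]
Since $R=\lceil\min\{R_1,R_2\}\rceil$, we have
\[
\kappa/R\le\kappa/R_1+\kappa/R_2,\qquad R^{1/4}\le R_1^{1/4}+1,\qquad R^{1/2}\le R_2^{1/2}+1 .
\]
Substituting into~\eqref{eq:tradeoff} proves the bound.

Finally, $2^m\le2\sqrt n$, so $T\le2R\sqrt n$. Each iteration evaluates at most two gradients per example. Its calls to \textsc{NoisyFit} use $O(\sum_kn_k^3d)=O(n^3d)$ arithmetic operations.
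\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
The shares sum to one, so Theorem~\ref{thm:cascade}(a) gives privacy. Under Assumption~\ref{ass:rough}, clipping is inactive and the $t$-th query has population mean $\nabla F(w_t)/G$. Theorem~\ref{thm:cascade}(b) and Lemma~\ref{lem:descent} give
\[
\E\|\nabla F(\hat w)\|\le C\,G\Bigl(\sqrt{\kappa/T}+A^{1/2}T^{1/4}+(BT)^{1/2}\Bigr).
\]
Let $T_1=(\kappa/A)^{2/3}$ and $T_2=(\kappa/B)^{1/2}$. Then
\[
\sqrt{\kappa/T_1}=A^{1/2}T_1^{1/4}=\kappa^{1/6}A^{1/3},\qquad\sqrt{\kappa/T_2}=(BT_2)^{1/2}=(\kappa B)^{1/4}.
\]
The claim follows from $\min\{T_1,T_2\}\le T\le\min\{T_1,T_2\}+1$, as in the previous proof.
\end{proof}

\end{document}
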